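# A SHORT PROOF OF THE CONVERGENCE RATES FOR ANNEALING DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Márquez's large deviation theorem for $dX_t=-\nabla V(X_t)\,dt+\sigma(t)\,dB_t$, under his growth conditions on $V$ and for his cooling schedules, which stay above the critical logarithmic one. A Feynman–Kac weight reduces the problem to a spectral gap at constant temperature. The proof covers every deviation level, not only small ones, and also yields his weak convergence rates.

*AMS subject classifications.* 60J60, 60F10, 60F05.

*Key words and phrases.* Simulated annealing, large deviations, Feynman–Kac formula, spectral gap.

## 1. Introduction

Given a potential $V$ on $\mathbb R^d$ and a schedule $\sigma$ decreasing to zero, the annealing diffusion is the solution of

$$dX_t=-\nabla V(X_t)\,dt+\sigma(t)\,dB_t, \tag{1}$$

with $B$ a Brownian motion independent of $X_0$. Márquez [12] gave two descriptions of the speed at which $V(X_t)$ approaches $\inf V$. We reprove both under assumptions A1 and A2 below, for $E[V(X_0)]<\infty$.

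*Large deviations.* For every $r>0$,

$$\lim_{t\to\infty}\sigma^2(t)\ln P(V(X_t)\ge \inf V+r)=-2r. \tag{2}$$

This is the main theorem of [12], where $r$ is required to be small.

*Weak convergence.* If the partition function of $V-\inf V$ varies regularly with exponent $-\delta/2$, $\delta\in\mathbb N$, then $4\sigma^{-2}(t)[V(X_t)-\inf V]$ has the limit law $\chi^2(\delta)$.

**A1** (Assumptions on the potential). The function $V$ is of class $C^2$ and, for some positive constants $M$ and $A$:

(i) $V(x)\to\infty$ as $|x|\to\infty$;

(ii) $\Delta V\le|\nabla V|^2+M$;

(iii) $V\le A(1+|\nabla V|^2)$.

After a translation and the addition of a constant, **we assume from now on that $\inf V=V(0)=0$.**

*Symbols.* The inverse temperature is $\beta_t=2/\sigma^2(t)$. For $b>0$, put

$$m_b(dx)=e^{-bV(x)}dx,\qquad Z(b)=m_b(\mathbb R^d),\qquad \mu_b=m_b/Z(b),$$

and let $\|\cdot\|_b$ be the norm of $L^2(m_b)$. The solution of (1) started at $x$ is $X^x$, and $\Rightarrow$ denotes weak convergence. The constant $C$ may change from line to line. It never depends on time, temperature, starting point, or the set or function being tested.

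Section 1.1 collects the background and Section 1.2 states the results. Section 2 proves the large deviation theorem, and Section 3 deduces the other rates.

### 1.1. Previous results

**1.1.1. Gibbs distributions.** We recall why $Z(b)<\infty$ and why, for every $r>0$,

$$\lim_{b\to\infty}b^{-1}\ln\mu_b(V\ge r)=-r. \tag{3}$$

By A1, the set $S=\{|\nabla V|^2\le M+1\}$ is compact. A minimizer $y$ of $V+|\cdot-x|$ has $|\nabla V(y)|\le1$, so $V(x)\ge V(y)+|y-x|\ge\operatorname{dist}(x,S)$. Hence $Z(b)<\infty$. Next, for $r\ge0$, $\eta>0$ and $b\ge1$,

$$e^{-b(r+\eta)}\operatorname{Leb}(r<V<r+\eta)\le m_b(V\ge r)\le e^{-(b-1)r}Z(1).$$

The set on the left is open and nonempty, so $b^{-1}\ln m_b(V\ge r)\to-r$. The case $r=0$ controls $Z(b)$, and (3) follows.

**1.1.2. Two standard facts about diffusions.**

(a) Let $(P^b_t)$ be the semigroup of (1) at constant inverse temperature $b\ge3$. It is symmetric on $L^2(m_b)$, preserves $m_b$, and its Dirichlet form is the closure of $b^{-1}\int|\nabla f|^2dm_b$ on $C_c^\infty$. Consequently, the Poincaré inequality

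$$\lambda\inf_{a\in\mathbb R}\|f-a\|_b^2\le b^{-1}\int|\nabla f|^2dm_b,\qquad f\in C_c^\infty, \tag{4}$$

implies $\|P_t^bf\|_b\le e^{-\lambda t}\|f\|_b$ for all $f\in L^2(m_b)$ with $m_b(f)=0$. See [16], Chapter 2, and [3], Section 4.2.

(b) Let $dY^n=h_n(Y^n)\,du+\sigma_n(u)\,dB$ and $dY=h(Y)\,du+\sigma(u)\,dB$ be nonexploding solutions on $[s,t]$ with the same starting point. Suppose that $h$ is locally Lipschitz, $h_n\to h$ locally uniformly and $\sigma_n\to\sigma$ uniformly. Then $Y^n\to Y$ uniformly in probability.

Indeed, take a ball containing the $1$-neighborhood of the path of $Y$, and let $\ell$ be a Lipschitz constant for $h$ there. By Doob's inequality,

$$\eta_n=\sup_{u\le t}\Big|\int_s^u(\sigma_n-\sigma)\,dB\Big|+(t-s)\sup_{\rm ball}|h_n-h|$$

tends to zero in probability. Gronwall's lemma gives $\sup|Y^n-Y|\le\eta_ne^{\ell(t-s)}$ whenever this bound is less than $1$.

**1.1.3. Simulated annealing.** The critical cooling constant is

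$$\Lambda=2H,\qquad H=\sup_{x,y}\ \inf_\gamma\ \{\max V\circ\gamma-V(x)-V(y)\}\ge0, \tag{5}$$

where $\gamma$ ranges over the $C^1$ paths from $y$ to $x$. Three methods have been used to compare the law of $X_t$ with $\mu_{\beta_t}$ when $\sigma^2(t)=c/\ln t$.

*Freezing the temperature.* Chiang, Hwang and Sheu [4] compare $X$, on a final time interval, with a homogeneous diffusion. This works for $c>3\Lambda/2$. To reach $c>\Lambda$, Royer [15] and Márquez [12] add a stepwise schedule, a modification of $V$ at infinity, hypercontractive estimates and a recursion for the errors. Wang and Zhu [18] recently used freezing to obtain occupation probabilities with small relative error, again with the factor $3/2$. They also obtain the exponent in (2), for any $c>0$, at all levels satisfying an accessibility condition. That result assumes radial confinement, polynomial growth and fast relaxation to the wells of the global minima.

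*Differentiating the entropy.* This is Miclo's method [13]; see [17] for a concise account and [19] for a variant. It uses a logarithmic Sobolev inequality with the sharp exponent, together with regularity of the Fokker–Planck equation. For a class of Morse potentials, Tang and Zhou [17] obtain in this way the upper bound $t^{-\min\{2r/c,\,(1-\Lambda/c)/2\}+o(1)}$, and ask whether it is optimal.

*Differentiating a norm of the density.* Holley, Kusuoka and Stroock [8] do this on compact manifolds, where $V$ is bounded; see also Concordet [5]. Fournier and Tardif [7] transfer the resulting convergence in probability to $\mathbb R^d$ by localization.

**1.1.4. Weighted paths.** The weight $\exp(-\int_s^tV(X_u)\,d\beta_u)$ transports $m_{\beta_s}$ exactly to $m_{\beta_t}$. This is Jarzynski's identity [11], whose discrete form underlies Neal's annealed importance sampling [14]. Eberle and Marinelli [6] study the $L^2$ stability of the normalized weighted flow through Poincaré inequalities, on finite spaces. Exponential bias bounds for the weighted sampler are given in [1]. We borrow this weight and use it to study the unweighted process.

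### 1.2. Statement of the results

**A2** (Assumptions on the schedule). The function $\sigma:[0,\infty)\to(0,\infty)$ decreases to zero and:

(i) $\sigma^2(0)<2$;

(ii) for some $c>\Lambda$, $\sigma^2(t)\ge c/\ln t$ for all large $t$;

(iii) $\sigma^2$ is $C^1$ and convex on some half-line $[t_0,\infty)$.

We fix $\varepsilon=(c-\Lambda)/12$, so that $c/2=H+6\varepsilon$.

REMARK 1. These assumptions follow from those of [12]. We omit the finiteness of the number of components of $\{\nabla V=0\}$ and the two slow variation conditions on $\sigma$.

**1.2.1. Large deviation principles.** All the theorems come from one comparison.

**PROPOSITION 1.** *Assume A1 and A2, and let $K>0$. There is $t_K$ such that, for all $t\ge t_K$, all $x\in\mathbb R^d$ and all Borel sets $F$,*

$$|P(X_t^x\in F)-\mu_{\beta_t}(F)|\le2e^{-\varepsilon\beta_t}\mu_{\beta_t}(F)+(1+V(x))\,e^{-K\beta_t}. \tag{6}$$

**THEOREM 1** (Large deviations). *Assume A1 and A2, and let $r>0$. As $t\to\infty$, uniformly for $x$ in compact sets,*

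$$\frac{P(V(X_t^x)\ge r)}{\mu_{\beta_t}(V\ge r)}\to1\qquad\text{and}\qquad\sigma^2(t)\ln P(V(X_t^x)\ge r)\to-2r. \tag{7}$$

*Both limits also hold for $X_t$ if $E[V(X_0)]<\infty$.*

**1.2.2. Weak convergence rates.** The next three theorems are those of [12] with the same numbers. *In each we assume A1, A2 and $E[V(X_0)]<\infty$.*

**THEOREM 2.** *If $|\nabla V|^2\ge kV$ near $\operatorname{Argmin}V$ for some $k>0$, then $E[V(X_t)]\le C(1+E[V(X_0)])\,\sigma^2(t)$ for all $t\ge0$.*

**THEOREM 3.** *If $Z$ varies regularly at infinity with exponent $-\delta/2$, $\delta\in\mathbb N$, then $4\sigma^{-2}(t)V(X_t)\Rightarrow\chi^2(\delta)$. Here $\chi^2(0)$ is the unit mass at $0$.*

**THEOREM 4.** *Suppose that $D^2V$ is positive definite on $\operatorname{Argmin}V$. Then Theorem 3 applies with $\delta=d$. Moreover, for the topology of locally uniform convergence,*

$$\big(X_{t+u},\ \sigma^{-1}(t+u)\nabla V(X_{t+u})\big)_{u\ge0}\Rightarrow\big(\zeta,\ D^2V(\zeta)Y_u\big)_{u\ge0}.$$

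*Here $\zeta$ takes the value $z\in\operatorname{Argmin}V$ with probability proportional to $[\det D^2V(z)]^{-1/2}$. Given $\zeta$, the process $Y$ is the stationary solution of $dY_u=-D^2V(\zeta)Y_u\,du+dB_u$.*

REMARK 2. Given $\zeta$, the covariance of $D^2V(\zeta)Y_0$ is $\frac12D^2V(\zeta)$. This agrees with Section 3.3 of [12]; the factor $\frac12$ is missing from formulas (16) and (17) there.

**1.2.3. Comments.** The methods of Section 1.1.3 balance mixing against the error produced by cooling. With the weight, cooling produces no error: it preserves mean zero and can only decrease the $L^2$ norm, as (11) below shows. The weighted process therefore forgets its starting point at the rate of the spectral gap, that is, in time about $e^{H\beta_t}$. The condition $c>\Lambda$ makes this time much shorter than $t$. Over such a time $\beta$ hardly moves, so the weight is close to $1$ and can be removed.

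The proof uses no logarithmic Sobolev inequality, hypercontractivity, Fokker–Planck equation, Freidlin–Wentzell estimate or modification of $V$. It treats all $c>\Lambda$ at once. The moment bound and the spectral gap that it needs are known, but we prove them too.

## 2. Proof of large deviation principles

Section 2.1 contains the two classical estimates. We introduce the weight in Section 2.2 and remove it in Section 2.3.

### 2.1. Moments and spectral gap

**LEMMA 1.** *The solution of (1) does not explode. For each $p\ge1$ there are $\kappa,C>0$ such that*

$$E[V(X_t^x)^p]\le C(1+e^{-\kappa t}V(x)^p),\qquad t\ge0,\ x\in\mathbb R^d.$$

PROOF. Let $\mathcal L_t=\beta_t^{-1}\Delta-\nabla V\cdot\nabla$ and $\theta=1-1/\beta_0>0$. By A1(ii),

$$\mathcal L_tV\le-\theta|\nabla V|^2+M/\beta_t. \tag{8}$$

For $U=V+2p/\theta$, this and A1(iii) give

$$\mathcal L_tU^p=pU^{p-1}\Big(\mathcal L_tV+\frac{(p-1)|\nabla V|^2}{\beta_tU}\Big)\le pU^{p-1}\Big(M-\frac\theta2|\nabla V|^2\Big)\le C-\kappa U^p.$$

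Apply Itô's formula to $e^{\kappa t}U^p(X^x_t)$, stopped on leaving $\{V<n\}$. Letting $n\to\infty$ gives nonexplosion and, by Fatou's lemma, the bound. The same argument applies at any constant inverse temperature $b>1$. □

The next proof combines the path argument of [8] (see [10] for $\mathbb R^d$) with a Lyapunov argument as in [2].

**LEMMA 2.** *For all large $b$, (4) holds with $\lambda=\lambda(b):=e^{-(H+\varepsilon)b}$.*

PROOF. Fix an open ball $D$, centered at $0$, on which $V\le\varepsilon/2$. Given $f\in C_c^\infty$, let $g$ be $f$ minus its Lebesgue average over $D$, and put $\mathcal E=\int|\nabla f|^2dm_b$. The Euclidean Poincaré inequality gives

$$\int_Dg^2dx\le C\int_D|\nabla f|^2dx\le Ce^{\varepsilon b/2}\mathcal E.$$

STEP 1 (Inside $S$). For $x\in S$, (5) provides a $C^1$ path $\gamma:[0,1]\to\mathbb R^d$ from $0$ to $x$ with $\max V\circ\gamma<V(x)+H+\varepsilon/2$. By continuity, there is an open ball $D_x\subset D$, centered at $0$, such that

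$$V(\gamma(u)+z)\le V(x+z)+H+\varepsilon/2,\qquad z\in D_x,\ u\in[0,1].$$

Integrate the inequality

$$g(x+z)^2\le2g(z)^2+2\max|\gamma'|^2\int_0^1|\nabla f(\gamma(u)+z)|^2du$$

against $e^{-bV(x+z)}dz$ over $D_x$. This gives $\int_{x+D_x}g^2dm_b\le C_xe^{(H+\varepsilon/2)b}\mathcal E$, with $C_x$ independent of $b$ and $f$. Finitely many balls $x+D_x$ cover $S$, so

$$\int_Sg^2dm_b\le Ce^{(H+\varepsilon/2)b}\mathcal E. \tag{9}$$

STEP 2 (Outside $S$). For $h\in C_c^\infty$, integration by parts gives

$$\int h^2(b|\nabla V|^2-\Delta V)\,dm_b=2\int h\nabla h\cdot\nabla V\,dm_b\le\int(|\nabla h|^2+h^2|\nabla V|^2)\,dm_b.$$

For $b\ge3$ we have $(b-1)|\nabla V|^2-\Delta V\ge|\nabla V|^2-M\ge1-(M+1)\mathbf 1_S$. Hence

$$\|h\|_b^2\le\int|\nabla h|^2dm_b+(M+1)\int_Sh^2dm_b.$$

Take $h=g\chi(\cdot/n)$, with $\chi\in C_c^\infty$ equal to $1$ near $0$, and let $n\to\infty$. By (9), $\|g\|_b^2\le Ce^{(H+\varepsilon/2)b}\mathcal E$. For large $b$ this is at most $\mathcal E/(b\lambda(b))$. □

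### 2.2. The weighted diffusion process

Write $E_{s,x}$ for expectation when (1) starts from $x$ at time $s$, and set

$$Q_{s,t}f(x)=E_{s,x}\Big[f(X_t)\exp\Big(-\int_s^tV(X_u)\,d\beta_u\Big)\Big]. \tag{10}$$

The reason for this choice is that, for $b\le b'$ and bounded $g$,

$$m_b\big(e^{-(b'-b)V}g\big)=m_{b'}(g),\qquad\big\|e^{-(b'-b)V}g\big\|_b\le\|g\|_{b'}. \tag{11}$$

The inequality holds because $V\ge0$ and the measures are not normalized.

**LEMMA 3.** *For all large $s$, all $t\ge s+1$, all $x$ and all Borel sets $F$, the function $f=\mathbf 1_F-\mu_{\beta_t}(F)$ satisfies*

$$|Q_{s,t}f(x)|\le C\beta_t^{d/4}\exp\big(\tfrac12\beta_tV(x)-\lambda(\beta_t)(t-s-1)\big). \tag{12}$$

PROOF. We can approximate $\mathbf 1_F$ in $L^1(Q_{s,t}(x,\cdot)+\mu_{\beta_t})$ by continuous functions with values in $[0,1]$. It is therefore enough to prove (12) for continuous $f$ with $|f|\le1$ and $m_{\beta_t}(f)=0$.

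STEP 1 (Contraction). We show that, for large $v$ and $t\ge v$,

$$\|Q_{v,t}f\|_{\beta_v}\le e^{-\lambda(\beta_t)(t-v)}\|f\|_{\beta_t}. \tag{13}$$

Let $\tau=(t-v)/n$, $u_k=v+k\tau$ and $b_k=\beta_{u_k}$. Define, backward in $k$,

$$f_n=f,\qquad f_k=P_\tau^{b_k}\big(e^{-(b_{k+1}-b_k)V}f_{k+1}\big).$$

By (11), Lemma 2 and 1.1.2(a), we have $m_{b_k}(f_k)=0$ and $\|f_k\|_{b_k}\le e^{-\lambda(\beta_t)\tau}\|f_{k+1}\|_{b_{k+1}}$ for each $k<n$. Thus (13) holds with $f_0$ in place of $Q_{v,t}f$. By the Markov property,

$$f_0(x)=E_{v,x}\Big[f(X_t^n)\exp\Big(-\sum_{k<n}(b_{k+1}-b_k)V(X^n_{u_{k+1}})\Big)\Big],$$

where $X^n$ solves (1) with $\sigma$ replaced by $\sigma(u_k)$ on $[u_k,u_{k+1})$. By 1.1.2(b) and bounded convergence, $f_0(x)\to Q_{v,t}f(x)$ for every $x$ as $n\to\infty$. Fatou's lemma gives (13).

STEP 2 (From $L^2$ to a point). Let $\xi_u=x+\int_s^u\sigma\,dB$ and $J=\int_s^{s+1}V(\xi_u)\,d\beta_u\ge0$. On $[s,s+1]$, the law of $X$ has a density $R$ with respect to that of $\xi$. This is Girsanov's theorem, applied up to the exit from a ball whose radius then tends to infinity; neither process explodes. Itô's formula for $\beta_uV(\xi_u)$ gives

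$$\begin{aligned}2\ln R&=-\int_s^{s+1}\beta_u\nabla V(\xi_u)\cdot d\xi_u-\int_s^{s+1}\frac{\beta_u}2|\nabla V(\xi_u)|^2du\\&=\beta_sV(x)-\beta_{s+1}V(\xi_{s+1})+J+\int_s^{s+1}\Big(\Delta V-\frac{\beta_u}2|\nabla V|^2\Big)(\xi_u)\,du.\end{aligned}$$

The last integral is at most $M$ once $\beta_s\ge2$. Also, $\xi_{s+1}$ is Gaussian with density at most $\beta_t^{d/2}$. Hence, for bounded Borel $g$,

$$|Q_{s,s+1}g(x)|^2\le E\big[R^2e^{-2J}g(\xi_{s+1})^2\big]\le e^{M+\beta_tV(x)}\beta_t^{d/2}\,\|g\|_{\beta_{s+1}}^2.$$

Take $g=Q_{s+1,t}f$, so that $Q_{s,s+1}g=Q_{s,t}f$. Then (12) follows from (13) and $\|f\|_{\beta_t}^2\le Z(1)$. □

### 2.3. Proof of Proposition 1

Choose $p\ge1$ with $p\varepsilon>K$. Below, $t$ is large, independently of $x$ and $F$.

STEP 1 (The final interval). Put

$$L=e^{\varepsilon\beta_t},\qquad s=t-1-L^2/\lambda(\beta_t)=t-1-e^{(H+3\varepsilon)\beta_t}.$$

Assumption A2(ii) reads $t\ge e^{(H+6\varepsilon)\beta_t}$. Hence $L\le t$ and $(t-s)/t\le2L^{-3}$; in particular, $s\ge t/2$. For $t\ge2t_0$,

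$$\sigma^2(u)-\sigma^2(t)\le4(t-u)/t,\qquad0\le u\le t. \tag{14}$$

Indeed, for $u\ge t_0$ convexity bounds the left side by $2(t-u)/(t-t_0)$, while for $u<t_0$ the right side is at least $2$. Therefore

$$\beta_t-\beta_s=\tfrac12\beta_s\beta_t\big(\sigma^2(s)-\sigma^2(t)\big)\le4\beta_t^2L^{-3}\le L^{-2}. \tag{15}$$

STEP 2 (The weight is close to $1$). If $V(x)>L^p$, the right side of (6) exceeds $1$. So assume $V(x)\le L^p$. For $u\in[s,t]$, Lemma 1 gives

$$E[V(X_u^x)^p]\le C(1+e^{-\kappa t/2}t^{p^2})\le C.$$

By (15) and Minkowski's inequality, $I=\int_s^tV(X_u^x)\,d\beta_u$ satisfies $E[I^p]\le CL^{-2p}$. Set

$$W=\mathbf 1_{\{V(X_s^x)\le L\}}\,e^{-I},\qquad N=\{V(X_s^x)>L\}\cup\{I>1/L\}.$$

From $1-e^{-I}\le I$ and Markov's inequality,

$$0\le1-W\le1/L+\mathbf 1_N,\qquad P(N)\le CL^{-p}. \tag{16}$$

STEP 3 (Removing the weight). Write $q=P(X_t^x\in F)$, $\mu=\mu_{\beta_t}(F)$ and $f=\mathbf 1_F-\mu$. By the Markov property at time $s$ and Lemma 3,

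$$|E[Wf(X_t^x)]|\le C\beta_t^{d/4}\exp\big(\tfrac12\beta_tL-L^2\big)\le L^{-p}.$$

Now

$$q-\mu=E[Wf(X_t^x)]+E[(1-W)\mathbf 1_F(X_t^x)]-\mu E[1-W].$$

By (16), both $E[(1-W)\mathbf 1_F(X_t^x)]$ and $\mu E[1-W]$ lie between $0$ and $\max(q,\mu)/L+CL^{-p}$. Thus

$$|q-\mu|\le(\mu+|q-\mu|)/L+CL^{-p}.$$

Since $L\ge2$, we get $|q-\mu|\le2\mu/L+CL^{-p}$. As $p\varepsilon>K$, this proves (6). □

### 2.4. Proof of Theorem 1

Apply (6) with $F=\{V\ge r\}$ and $K=r+1$. By (3), $e^{-K\beta_t}=o(\mu_{\beta_t}(F))$. This gives the first limit in (7), uniformly on compact sets. The second follows from (3), since $\sigma^2(t)=2/\beta_t$. For a random $X_0$, first integrate (6) against its law. □

## 3. Proof of weak convergence rates

Integrating (6) against the law of $X_0$ gives

$$\sup_F|P(X_t\in F)-\mu_{\beta_t}(F)|\to0. \tag{17}$$

### 3.1. Proof of Theorem 2

By compactness, there is $r>0$ such that $|\nabla V|^2\ge kV$ on $\{V<r\}$. Using A1(iii) on the complement, (8) becomes

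$$\mathcal L_uV\le-\kappa V+C\sigma^2(u)+C\mathbf 1_{\{V\ge r\}}$$

for some $\kappa>0$. By (3) and (6), $P(V(X_u^x)\ge r)\le C(1+V(x))\sigma^2(u)$ for large $u$, and hence for all $u$ after enlarging $C$. Itô's formula, localized as in Lemma 1, yields

$$E[V(X_t^x)]\le e^{-\kappa t}V(x)+C(1+V(x))\int_0^te^{-\kappa(t-u)}\sigma^2(u)\,du.$$

For large $t$, (14) bounds the integral by $C(\sigma^2(t)+1/t)$. Both $1/t$ and $e^{-\kappa t}$ are $O(\sigma^2(t))$ by A2(ii). On bounded time intervals $\sigma$ is bounded below. So $E[V(X_t^x)]\le C(1+V(x))\sigma^2(t)$ for all $t$, and we integrate in $x$. □

### 3.2. Proof of Theorem 3

Under $\mu_b$, the Laplace transform of $2bV$ at $u\ge0$ equals $Z((1+2u)b)/Z(b)$. Its limit is $(1+2u)^{-\delta/2}$, the transform of $\chi^2(\delta)$. This computation is taken from [12]. Since $2\beta_t=4\sigma^{-2}(t)$, (17) finishes the proof. □

### 3.3. Proof of Theorem 4

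The set $\operatorname{Argmin}V$ is compact and discrete, hence finite. Let $\zeta_t$ be its point nearest to $X_t$, with ties broken in a fixed order, and put $Y^t_u=(X_{t+u}-\zeta_t)/\sigma(t)$.

STEP 1 (Initial law). We use Laplace's method, as in [9]. Choose $\rho,k>0$ such that distinct minimizers are more than $2\rho$ apart and $V(x)\ge k|x-z|^2$ within distance $\rho$ of each minimizer $z$. Outside these balls, the $m_{\beta_t}$-mass is exponentially small in $\beta_t$, hence $o(\sigma^d(t))$. Inside them, substitute $x=z+\sigma(t)y$. Then

$$e^{-\beta_tV(z+\sigma(t)y)}\mathbf 1_{\{\sigma(t)|y|<\rho\}}\to e^{-\langle y,D^2V(z)y\rangle}\quad\text{in }L^1(dy),$$

because the left side converges pointwise and is at most $e^{-2k|y|^2}$. It follows that $b^{d/2}Z(b)$ has a finite positive limit, so Theorem 3 applies with $\delta=d$. Together with (17), it also follows that the law of $(\zeta_t,Y_0^t)$ converges in total variation to that of $(\zeta,Y_0)$.

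STEP 2 (Paths). Given $(\zeta_t,Y_0^t)=(z,y)$, the process $Y^t$ solves

$$dY_u^t=-\frac{\nabla V(z+\sigma(t)Y_u^t)}{\sigma(t)}\,du+\frac{\sigma(t+u)}{\sigma(t)}\,d\tilde B_u$$

for a Brownian motion $\tilde B$. The drift converges locally uniformly to $w\mapsto-D^2V(z)w$. By (14) and A2(ii), the diffusion coefficient converges locally uniformly to $1$. Thus 1.1.2(b) gives convergence in law for each $(z,y)$, and Step 1 yields $(\zeta_t,Y^t)\Rightarrow(\zeta,Y)$.

Finally, $X_{t+u}=\zeta_t+\sigma(t)Y^t_u$, and $\sigma^{-1}(t+u)\nabla V(z+\sigma(t)w)\to D^2V(z)w$ locally uniformly in $(u,w)$. The theorem follows. □
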